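# A Short Proof of the Strong Gaussian Approximation for Averaged Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic confidence sequences for Local SGD rest on an almost-sure Brownian approximation of the averaged synchronized iterates. We give a short, self-contained proof of this approximation. A single martingale estimate handles nonlinearity, client drift, and state-dependent noise together. A deterministic contraction followed by summation by parts replaces the Polyak–Ruppert kernel analysis. The Brownian motion is built block by block alongside the original data, so no strong invariance principle is quoted and no copy of the algorithm is constructed. The argument also weakens the hypotheses: a gradient moment of any order above two, at the minimizer alone, suffices, and the step-size exponent no longer depends on that order.

## 1 Introduction

In Local SGD, clients take several stochastic-gradient steps between rounds of parameter averaging (McMahan et al., 2017; Stich, 2019). Li et al. (2022) prove a functional central limit theorem for the synchronized iterates under moments of order slightly above two. Bonnerjee et al. (2025) obtain Gaussian couplings in probability for a fixed synchronization period, and Li et al. (2026) quantify the functional limit in the centralized case. Asymptotic confidence sequences are instead built from approximations that hold almost surely (Waudby-Smith et al., 2024).

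Xie et al. (2024, Theorem 3.1) prove such an approximation, with explicit rates, for centralized stochastic approximation. Anonymous (2027, Theorem 1) proves one for Local SGD with varying communication intervals, and that theorem is our subject. Both proofs expand the average in the matrix kernels of Polyak & Juditsky (1992), bound the resulting errors separately, and apply the strong invariance principle of Philipp (1986). The kernel error is not a martingale in the horizon. It is controlled through a noise moment of order $2p$, and both works restrict the step-size exponent to $a<1-1/p$.

Our proof is organized around one partition of the rounds, at the points $j^\beta$ for a large integer $\beta$. Each block is short enough that the cumulative noise moves negligibly across it. Each block is also long enough that the recursion forgets its starting point and the block's total noise is nearly Gaussian. These properties give both the reduction of the average to a sum of independent vectors and the coupling of that sum with Brownian motion.

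The individual techniques are classical. Summation by parts is a standard treatment of averaged iterates (Pelletier, 2000; Moulines & Bach, 2011). Bounding a recursion pathwise by weighted noise sums over a window goes back to Kushner & Clark (1978); see Wang et al. (1997) for averages and Chong et al. (1999) for rates. Almost-sure approximations are transferred from noise to iterates by Kersting (1977), Ruppert (1982), and Berger (1997), and Pechtl (1993) studies invariance principles for arithmetic means. Blockwise coupling follows Berkes & Philipp (1979). Obtaining a coupling from the replacement method of Lindeberg (1922) is an idea associated with Yurinskii (1977). Our contribution is to combine these tools on common blocks and to merge the three federated error terms into one.

Section 2 states the theorem and compares the two proofs. Appendix A contains the complete argument.

## 2 Methodology

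### 2.1 Problem setup

We keep the notation of Anonymous (2027). There are $K$ clients, with positive weights $p_k$ summing to one. The samples $\xi_t^k\sim\mathcal P_k$ are independent over $t\ge0$ and $k\in[K]$. Put $f_k(x)=\mathbb E f_k(x;\xi^k)$, and let $x^\star\in\mathbb R^d$ minimize $f=\sum_kp_kf_k$. The stochastic gradients are finite, jointly measurable, and unbiased: $\mathbb E\nabla f_k(x;\xi^k)=\nabla f_k(x)$. Write $\mathcal F_t=\sigma(\xi_s^k:s<t,\ k\in[K])$.

Round $m\ge0$ has a deterministic integer length $E_m\ge1$ and begins at time $t_m=\sum_{i<m}E_i$. Every client starts the round at $\bar x_{t_m}$ and runs

$$x_{t+1}^k=x_t^k-\eta_m\nabla f_k(x_t^k;\xi_t^k),\qquad t_m\le t<t_{m+1}.$$

The $p_k$-weighted mean of the endpoints is $\bar x_{t_{m+1}}$, and $\bar x_0$ is deterministic. Define

$$\gamma_m=E_m\eta_m,\quad s_m=\bar x_{t_m}-x^\star,\quad \bar y_T=\frac1T\sum_{m=1}^T\bar x_{t_m},\quad v_T=\sum_{m<T}\frac1{E_m},\quad \nu_T=\frac{t_Tv_T}{T^2}.$$

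Norms are Euclidean or the associated operator norms. Constants implicit in $\lesssim$ and $\asymp$ do not depend on running indices.

### 2.2 Gaussian approximation

Let $\mathcal B$ be a closed ball of radius $r>0$ centered at $x^\star$.

**Assumption 1** (Local linearization). *There are $\mu,L_R>0$, $\lambda\in(0,1]$, and a symmetric matrix $G\succeq\mu I_d$ with*

$$\|\nabla f(x)-G(x-x^\star)\|\le L_R\|x-x^\star\|^{1+\lambda},\qquad x\in\mathcal B.\tag{1}$$

**Assumption 2** (Gradient noise). *For some $q\in(2,3]$ and $L<\infty$, each client satisfies $\mathbb E\|\nabla f_k(x^\star;\xi^k)\|^q<\infty$ and*

$$\mathbb E\|\nabla f_k(x;\xi^k)-\nabla f_k(y;\xi^k)\|^2\le L^2\|x-y\|^2,\qquad x,y\in\mathcal B.\tag{2}$$

*Moreover, $S=\sum_kp_k^2\operatorname{Cov}\{\nabla f_k(x^\star;\xi^k)\}\succ0$. Set $\Sigma=G^{-1}SG^{-1}$.*

**Assumption 3** (Schedules). *The sequence $\gamma_m$ is nonincreasing, and*

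$$\gamma_m\asymp(m+1)^{-a},\qquad E_m\asymp(m+1)^b,\qquad a<1,\qquad 0\le b<a(1+\lambda)-1.$$

**Assumption 4** (Stability). *Almost surely $s_m\to0$, and $\mathbb E\|s_m\|^2\lesssim\gamma_m$ for large $m$.*

Assumptions 1–4 of Anonymous (2027) imply these. Take $r$ to be the smaller of the two radii used there, take $q=3$, and note that every bounded schedule satisfies Assumption 3 with $b=0$. Appendix A.5 covers the logarithmic schedules also admitted in that paper.

**Theorem 1** (Strong Gaussian approximation). *Under Assumptions 1–4, a product extension of the original probability space carries a standard $d$-dimensional Brownian motion $W$ such that*

$$\sqrt{t_T}(\bar y_T-x^\star)=\frac{\sqrt{t_T}}{T}\Sigma^{1/2}W(v_T)+o_{\rm a.s.}(1),\tag{3}$$

$$\Sigma^{-1/2}\sqrt{\frac{t_T}{\nu_T}}(\bar y_T-x^\star)=\frac{W(v_T)}{\sqrt{v_T}}+o_{\rm a.s.}(1).\tag{4}$$

*On the same space there are i.i.d. $Z_1,Z_2,\ldots\sim N(0,I_d)$ with*

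$$\sqrt{t_T}(\bar y_T-x^\star)=\frac{\sqrt{t_T}}{T}\sum_{m<T}E_m^{-1/2}\,\Sigma^{1/2}Z_{m+1}+o_{\rm a.s.}(1).\tag{5}$$

This contains Theorem 1 of Anonymous (2027): the copy $U^\dagger$ of the data in that statement can be the original array, including any fresh samples used for covariance estimation. We do not need the locally uniform moment of order $2p>4$, the condition $a<1-1/p$, or a standard Borel sample space.

The two proofs correspond as follows.

| Step | Anonymous (2027) | This paper |
|---|---|---|
| Localization, nonlinearity, drift, noise freezing | Lemmas 1, 3, 5: stopped paths and two dyadic Borel–Cantelli arguments | Lemma 1: one convergent series |
| Averaging | Kernel expansion and Lemmas 2, 4: kernel estimates and a $2p$-th moment bound | Lemma 2: a deterministic contraction and summation by parts |
| Brownian coupling | Lemmas 6, 8: Philipp's theorem, then reconstruction of the data | Lemmas 3, 4: direct construction |

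## 3 Conclusion

The strong approximation for averaged Local SGD follows from four elementary lemmas. The federated dynamics enter only through two moment bounds on one remainder, and the averaging step is deterministic. Like the original theorem, ours assumes stability and asserts no rate for the $o_{\rm a.s.}(1)$ term. The inference results that Anonymous (2027) derives from the theorem apply unchanged.

## A Theoretical details

Besides Kronecker's lemma and the convergence of $L^2$-bounded martingales, we use two textbook facts.

*Moment inequality.* For independent centered random vectors $X_1,\dots,X_N$ in $\mathbb R^d$ and $q\ge2$,

$$\mathbb E\max_{n\le N}\Big\|\sum_{i\le n}X_i\Big\|^q\le C_{q,d}\Big\{\sum_{i\le N}(\mathbb E\|X_i\|^q)^{2/q}\Big\}^{q/2}.\tag{6}$$

This combines the inequalities of Doob, Marcinkiewicz–Zygmund, and Minkowski, applied coordinatewise (Chow & Teicher, 1997).

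*Kantorovich–Rubinstein duality.* Any two integrable random vectors $Y,Y'$ in $\mathbb R^d$ admit a coupling with $\mathbb E\|Y-Y'\|=\sup_h|\mathbb Eh(Y)-\mathbb Eh(Y')|$, where $h$ ranges over the 1-Lipschitz functions (Villani, 2009, Theorems 4.1 and 5.10).

### A.1 Consequences of Assumption 3

Since $\lambda\le1$, we have $0\le b<2a-1<a<1$. Hence $v_T\asymp T^{1-b}\to\infty$, $t_T\asymp T^{1+b}$, and $\nu_T\asymp1$. Comparing exponents gives

$$\sum_m\gamma_m^2<\infty,\qquad\sum_m\frac{\gamma_m}{v_{m+1}}<\infty,\qquad\sum_m\frac{\gamma_m^{(1+\lambda)/2}}{\sqrt{v_{m+1}}}<\infty.\tag{7}$$

Next, $0\le1-\gamma_m/\gamma_{m-1}\le\log(\gamma_{m-1}/\gamma_m)$. Over each range $2^i\le m<2^{i+1}$, these logarithms telescope to a quantity bounded uniformly in $i$. Therefore

$$\sum_{m=1}^T\sqrt{v_m}\Big(1-\frac{\gamma_m}{\gamma_{m-1}}\Big)\lesssim\sum_{i\ge0:\,2^i\le T}\sqrt{v_{2^{i+1}}}\lesssim\sqrt{v_T}.\tag{8}$$

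Fix an integer $\beta$ with $\beta(1-a)(1/2-1/q)>1$. For $j\ge0$, set

$$n_j=j^\beta,\qquad I_j=\{n_j,\dots,n_{j+1}-1\},\qquad V_j=v_{n_j},\qquad\ell_j=V_{j+1}-V_j.$$

For $j\ge1$ we have $n_{j+1}\asymp n_j$, $|I_j|\asymp n_j/j$, and $V_j\asymp j^{\beta(1-b)}$. Thus

$$\ell_j\lesssim\frac{V_j}{j},\qquad\sum_{m\in I_j}\gamma_m\asymp j^{\beta(1-a)-1}\ge j,\qquad\sum_{j\ge1}V_j^{1/q-1/2}<\infty.\tag{9}$$

The block oscillation of a sequence $e=(e_m)$ in $\mathbb R^d$ is

$$\omega_j(e)=\max_{n\in I_j}\Big\|\sum_{m=n_j}^ne_m\Big\|.$$

### A.2 Decompositions

Write $\operatorname{Av}_m[y_t^k]=E_m^{-1}\sum_{t=t_m}^{t_{m+1}-1}\sum_kp_ky_t^k$ for the average over round $m$. The synchronized iterates obey

$$s_{m+1}=s_m-\gamma_m(Gs_m+e_m),\qquad e_m:=\operatorname{Av}_m[\nabla f_k(x_t^k;\xi_t^k)]-Gs_m.\tag{10}$$

The main part of $e_m$ is the noise at the minimizer,

$$\tilde\varepsilon_m=\operatorname{Av}_m[\nabla f_k(x^\star;\xi_t^k)].$$

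Because $\nabla f(x^\star)=0$, this is a mean of $E_m$ i.i.d. centered vectors with covariance $S$. The $\tilde\varepsilon_m$ are independent, and by (6),

$$\mathbb E\tilde\varepsilon_m=0,\qquad\operatorname{Cov}(\tilde\varepsilon_m)=S/E_m,\qquad\mathbb E\|\tilde\varepsilon_m\|^q\lesssim E_m^{-q/2}.\tag{11}$$

### A.3 Technical lemmas

**Lemma 1** (Remainder). *Under Assumptions 1–4, $\sum_{m<T}(e_m-\tilde\varepsilon_m)=o_{\rm a.s.}(\sqrt{v_T})$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\mathcal B$. Within round $m$, run projected client paths from $\bar z_m=\Pi\bar x_{t_m}$:

$$z_{t_m}^k=\bar z_m,\qquad z_{t+1}^k=\Pi\{z_t^k-\eta_m\nabla f_k(z_t^k;\xi_t^k)\},\qquad t_m\le t<t_{m+1}-1.$$

Since $\Pi$ is nonexpansive, throughout the round

$$\|z_t^k-\bar z_m\|\le D_m:=\eta_m\sum_{l=1}^K\sum_{i=t_m}^{t_{m+1}-1}\|\nabla f_l(z_i^l;\xi_i^l)\|.$$

Each $z_t^k$ is $\mathcal F_t$-measurable and lies in $\mathcal B$, where Assumption 2 bounds the second moments of the gradients. Minkowski's inequality gives $\mathbb ED_m^2\lesssim\gamma_m^2$, so $D_m\to0$ almost surely by (7).

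Consequently, almost surely $\|s_m\|+D_m\le r$ for all large $m$. In such a round, induction on $t$ shows that no projection acts and $z_t^k=x_t^k$. Thus $e_m-\tilde\varepsilon_m$ eventually equals

$$u_m:=\operatorname{Av}_m[\nabla f_k(z_t^k;\xi_t^k)-\nabla f_k(x^\star;\xi_t^k)]-G(\bar z_m-x^\star).$$

As $v_T\to\infty$, it suffices to prove the claim for $u_m$.

From $\|\bar z_m-x^\star\|=\min(r,\|s_m\|)$ we get $\mathbb E\|\bar z_m-x^\star\|^2\lesssim\gamma_m$ for every $m$. The bound on $D_m$ then gives $\mathbb E\|z_t^k-x^\star\|^2\lesssim\gamma_m$. Applying (2) conditionally on $\mathcal F_t$,

$$\mathbb E\|u_m\|^2\lesssim\gamma_m.\tag{12}$$

By unbiasedness, $\bar u_m:=\mathbb E(u_m\mid\mathcal F_{t_m})$ satisfies

$$\bar u_m=\mathbb E\big(\operatorname{Av}_m[\nabla f_k(z_t^k)-\nabla f_k(\bar z_m)]\,\big|\,\mathcal F_{t_m}\big)+\nabla f(\bar z_m)-G(\bar z_m-x^\star).$$

Each $\nabla f_k$ is $L$-Lipschitz on $\mathcal B$ by (2). Together with (1) and Jensen's inequality, this gives

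$$\mathbb E\|\bar u_m\|\le L\,\mathbb ED_m+L_R\,\mathbb E\|\bar z_m-x^\star\|^{1+\lambda}\lesssim\gamma_m^{(1+\lambda)/2}.\tag{13}$$

By (7) and (12), the partial sums of $(u_m-\bar u_m)/\sqrt{v_{m+1}}$ form an $L^2$-bounded martingale. By (7) and (13), $\sum_m\|\bar u_m\|/\sqrt{v_{m+1}}$ has finite expectation. Hence $\sum_mu_m/\sqrt{v_{m+1}}$ converges almost surely, and Kronecker's lemma finishes the proof. ∎

**Lemma 2** (Pathwise averaging). *Let Assumption 3 hold, and let $G\succeq\mu I_d$ be symmetric with $\mu>0$. Suppose deterministic sequences satisfy $s_{m+1}=s_m-\gamma_m(Gs_m+e_m)$, with $(s_m)$ bounded and $\omega_j(e)=o(\sqrt{V_j})$. Then*

$$\sum_{m<T}(Gs_m+e_m)=o(\sqrt{v_T}).$$

*Proof.* We first show that

$$s_T=o(\gamma_T\sqrt{v_T}).\tag{14}$$

For $T\in I_{j+1}$, start from the beginning $n=n_j$ of the preceding block. Put

$$A_m=\sum_{i=n}^{m-1}\gamma_ie_i,\qquad A^*=\max_{n\le m\le T}\|A_m\|.$$

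Since $\gamma_i$ is nonincreasing and $\gamma_n\lesssim\gamma_T$, Abel's inequality gives

$$A^*\le\gamma_n\{\omega_j(e)+\omega_{j+1}(e)\}=o(\gamma_T\sqrt{v_T}).$$

The shifted sequence $w_m=s_m+A_m$ starts at $w_n=s_n$ and obeys

$$w_{m+1}=(I_d-\gamma_mG)w_m+\gamma_mGA_m.$$

For large $j$ we have $\gamma_m\|G\|\le1$, so $\|I_d-\gamma_mG\|\le1-\mu\gamma_m$. With $\kappa=\|G\|/\mu$, it follows that

$$\|w_{m+1}\|-\kappa A^*\le(1-\mu\gamma_m)(\|w_m\|-\kappa A^*),\qquad n\le m<T.$$

Iterating over this range, which contains $I_j$, yields

$$\|s_T\|\le(1+\kappa)A^*+\|s_n\|\exp\Big(-\mu\sum_{m\in I_j}\gamma_m\Big).$$

The last term is exponentially small in $j$ by (9), whereas $\gamma_T\asymp j^{-a\beta}$. This proves (14).

Now sum the recursion by parts:

$$\sum_{m<T}(Gs_m+e_m)=\sum_{m<T}\frac{s_m-s_{m+1}}{\gamma_m}=\frac{s_0}{\gamma_0}-\frac{s_T}{\gamma_T}+\sum_{m=1}^T\frac{s_m}{\gamma_m}\Big(1-\frac{\gamma_m}{\gamma_{m-1}}\Big).$$

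All three terms are $o(\sqrt{v_T})$, by (14), (8), and $v_T\to\infty$. ∎

**Lemma 3** (Block oscillation). *Let Assumption 3 hold. If $X_0,X_1,\ldots$ are independent and centered with $\mathbb E\|X_m\|^q\lesssim E_m^{-q/2}$, then $\omega_j(X)=o_{\rm a.s.}(\sqrt{V_j})$.*

*Proof.* By (6) and (9),

$$\mathbb E\sum_{j\ge1}\Big(\frac{\omega_j(X)}{\sqrt{V_j}}\Big)^q\lesssim\sum_{j\ge1}\Big(\frac{\ell_j}{V_j}\Big)^{q/2}\lesssim\sum_{j\ge1}j^{-q/2}<\infty.$$

The terms of the random series therefore tend to zero almost surely. ∎

**Lemma 4** (Brownian coupling). *In the setting of Lemma 3, suppose also that $\operatorname{Cov}(X_m)=I_d/E_m$. Then a product extension of the probability space carries a standard Brownian motion $W$ with*

$$\sum_{m<T}X_m=W(v_T)+o_{\rm a.s.}(\sqrt{v_T}).$$

*Proof.* We first compare the block sum $Y_j=\sum_{m\in I_j}X_m$ with $Y_j'\sim N(0,\ell_jI_d)$. For a 1-Lipschitz $h$ and $\sigma>0$, let $h_\sigma$ be the convolution of $h$ with the $N(0,\sigma^2I_d)$ density. Then $|h-h_\sigma|\le\sigma\sqrt d$. Placing one derivative on $h$ and the rest on the density gives $\|D^2h_\sigma\|\le C_d\sigma^{-1}$ and $\|D^3h_\sigma\|\le C_d\sigma^{-2}$. So at any base point, the second-order Taylor expansion of $h_\sigma$ with increment $y$ has error at most a constant times

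$$\min(\sigma^{-1}\|y\|^2,\ \sigma^{-2}\|y\|^3)\le\sigma^{1-q}\|y\|^q.$$

Replace the summands of $Y_j$ one at a time by independent $N(0,I_d/E_m)$ vectors, each time expanding $h_\sigma$ around the sum of the other terms. Means and covariances match, so only the Taylor errors remain:

$$|\mathbb Eh(Y_j)-\mathbb Eh(Y_j')|\lesssim\sigma+\sigma^{1-q}\sum_{m\in I_j}E_m^{-q/2}\le\sigma+\sigma^{1-q}\ell_j.$$

Take $\sigma=\ell_j^{1/q}$. Kantorovich–Rubinstein duality provides a joint law on $\mathbb R^d\times\mathbb R^d$ under which

$$\mathbb E\|Y_j-Y_j'\|\lesssim\ell_j^{1/q}.\tag{15}$$

For each $j$, adjoin an independent uniform variable and use it to draw $Y_j'$ from its conditional law given $Y_j$. The $Y_j'$ are independent because the $Y_j$ are. Also adjoin independent $d$-dimensional Brownian bridges $B_j$ on $[0,\ell_j]$, and define

$$W(V_j+u)=\sum_{i<j}Y_i'+\frac{u}{\ell_j}Y_j'+B_j(u),\qquad0\le u\le\ell_j.$$

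This concatenates independent Brownian paths, so $W$ is a standard Brownian motion.

By (15) and (9),

$$\mathbb E\sum_{j\ge1}\frac{\|Y_j-Y_j'\|}{\sqrt{V_j}}\lesssim\sum_{j\ge1}V_j^{1/q-1/2}<\infty.$$

Kronecker's lemma gives $\sum_{i<j}\|Y_i-Y_i'\|=o_{\rm a.s.}(\sqrt{V_j})$. Finally, put $X_m'=W(v_{m+1})-W(v_m)$. For $T\in I_j$,

$$\Big\|\sum_{m<T}X_m-W(v_T)\Big\|\le\sum_{i<j}\|Y_i-Y_i'\|+\omega_j(X)+\omega_j(X').$$

Lemma 3 applies to both $X$ and $X'$. Since $V_j\le v_T$, the right side is $o_{\rm a.s.}(\sqrt{v_T})$. ∎

### A.4 Proof of the main theorem

*Proof of Theorem 1.* Lemma 3 and (11) give $\omega_j(\tilde\varepsilon)=o_{\rm a.s.}(\sqrt{V_j})$. Lemma 1 and $V_{j+1}\lesssim V_j$ give the same bound for $\omega_j(e-\tilde\varepsilon)$, and hence for $\omega_j(e)$. Since $s_m\to0$, Lemma 2 applies to almost every path of (10). Using Lemma 1 once more,

$$T(\bar y_T-x^\star)=\sum_{m<T}s_m+(s_T-s_0)=-G^{-1}\sum_{m<T}\tilde\varepsilon_m+o_{\rm a.s.}(\sqrt{v_T}).$$

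By (11), Lemma 4 applies to $X_m=-\Sigma^{-1/2}G^{-1}\tilde\varepsilon_m$. Therefore

$$T(\bar y_T-x^\star)=\Sigma^{1/2}W(v_T)+o_{\rm a.s.}(\sqrt{v_T}).$$

Multiplication by $\sqrt{t_T}/T$ gives (3), because $\nu_T$ is bounded. Multiplication by $\Sigma^{-1/2}/\sqrt{v_T}$ gives (4), because $T/\sqrt{v_T}=\sqrt{t_T/\nu_T}$. Setting $Z_{m+1}=\sqrt{E_m}\{W(v_{m+1})-W(v_m)\}$ turns (3) into (5). ∎

### A.5 Logarithmic schedules

Anonymous (2027) also permits $E_m\asymp(m+1)^bd_m$ with $d_m+d_m^{-1}=O(\log^\vartheta(m+2))$ for some $\vartheta>0$, provided that $E_m$ is bounded or eventually nondecreasing and $\sup_T\nu_T<\infty$. Theorem 1 holds for these schedules too. Our proof uses the growth of $E_m$ only through $v_T\to\infty$, the boundedness of $\nu_T$, and (7)–(9), which we now verify.

Choose $b'\in(b,a(1+\lambda)-1)$. Then $b'<a$ and $v_T\gtrsim T^{1-b'}\to\infty$, so the series in (7) and (9) converge.

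Next, $E_m\lesssim E_n$ whenever $m\le n$. Hence $E_n^{-1}\lesssim v_T/T$ for all $n\ge T$, which gives $\ell_j\lesssim V_j/j$ and $v_{2T}\lesssim v_T$.

Finally, Cauchy–Schwarz over the rounds $T\le m<2T$ gives

$$T^2\le t_{2T}(v_{2T}-v_T)=4T^2\nu_{2T}\Big(1-\frac{v_T}{v_{2T}}\Big).$$

Thus $\sup_Tv_T/v_{2T}<1$. The dyadic sum in (8) is then dominated by a geometric series, and is $O(\sqrt{v_{2T}})=O(\sqrt{v_T})$. ∎
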